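\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{indentfirst}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\wt}{wt}

\title{Singularity of random Cayley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the finite groups for which a uniformly random undirected Cayley graph has a nonsingular adjacency matrix with high probability. The only obstruction is an abundance of irreducible representations from an explicit list, all of dimension at most four. In particular, almost all Cayley graphs of a large perfect group are nonsingular. For non-abelian simple groups the singularity probability decays faster than any power of the order, and for the symmetric group $S_m$ it is $(1+o(1))/\sqrt{\pi\, m!}$.
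\end{abstract}

\section{Introduction}

Every finite group carries a natural model of random symmetric matrices. Let $G$ be a group of order $n\geq 2$, and let $S$ be chosen uniformly among the subsets of $G\setminus\{1\}$ that are closed under inversion. Let $M_G$ be the adjacency matrix of the resulting Cayley graph, so that $M_G(x,y)=1$ if $xy^{-1}\in S$ and $M_G(x,y)=0$ otherwise. We wish to estimate
$$p(G)=\Pr[M_G \textrm{ is singular}].$$

For symmetric sign matrices with independent entries on and above the diagonal, the corresponding probability was shown to be $o(1)$ by Costello, Tao and Vu \cite{CTV}, and to be exponentially small by Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS}. See the recent preprint \cite{OAI} for the sharp exponential rate. The standard approach to such questions exposes some of the rows and then uses the randomness of the others. This is impossible for $M_G$, since one row determines the whole matrix.

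For cyclic groups one can diagonalize instead. Meckes \cite{Meckes} did so for (not necessarily symmetric) circulant sign matrices, and found that the singularity probability depends on the factorization of $n$. For non-abelian groups, Adamczak \cite{Adamczak} studied the limiting spectra of random convolution operators, and Siemons and Zalesski \cite{SZ} studied singular Cayley graphs by means of character theory. We are not aware of an earlier proof that $p(G)=o(1)$ for the symmetric groups, or for any infinite family of non-abelian simple groups.

The matrix $M_G$ is singular if and only if $\rho(S):=\sum_{g\in S}\rho(g)$ is singular for some irreducible complex representation $\rho$. Recall that $\rho$ is \emph{symplectic} if it preserves a non-zero skew-symmetric bilinear form. We single out three types of irreducible representations.
\begin{description}
\item[Type 1.] Linear characters of order $2,3,4$ or $6$, and $2$-dimensional symplectic representations with rational character.
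\item[Type 2.] $2$-dimensional representations realizable over $\Q$.
\item[Type 3.] Linear characters of order $5,8,10$ or $12$; $2$-dimensional representations with non-real character that are realizable over an imaginary quadratic field; $2$-dimensional symplectic representations whose character generates a quadratic field; and $4$-dimensional symplectic representations with rational character.
\end{description}
Let $N_i$ be the number of irreducible representations of $G$ of type $i$, up to isomorphism, and set
$$\Lambda(G)=\frac{N_1}{\sqrt n}+\frac{N_2\log n}{n}+\frac{N_3}{n}.$$

Our main result says that nothing else matters.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that every group $G$ of order $n\geq 2$ satisfies
$$c\min\{\Lambda(G),1\}\leq p(G)\leq C\left(\Lambda(G)+\frac{\log^2n}{\sqrt n}\right).$$
In particular, along any sequence of groups with $n\to\infty$, we have $p(G)\to 0$ if and only if $\Lambda(G)\to 0$.
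\end{theorem}

A group may have on the order of $n$ irreducible representations, and their dimensions may be as large as $(1-o(1))\sqrt n$. So the heart of the matter is a strong bound for a single representation which is uniform in the group.

\begin{theorem}\label{single}
There are absolute constants $c,C>0$ for which the following holds. Let $\rho$ be an irreducible representation of dimension $d$ of a group of order $n$, and suppose that its character generates a field of degree $\nu$ over $\Q$. Then, for every $\lambda\in\Z$,
$$\Pr[\lambda \textrm{ is an eigenvalue of }\rho(S)]\leq Cn^{-c(d\nu)^c}.$$
\end{theorem}

\begin{corollary}\label{cor}
As $n=|G|\to\infty$, the following hold.
\begin{enumerate}[(i)]
\item If $G$ is perfect, then $p(G)=O(\log^2n/\sqrt n)$.
\item If $G$ is non-abelian and simple, then $p(G)=n^{-\omega(1)}$. If $G$ is $\mathrm{PSL}_2$ of a finite field, then $p(G)\leq \exp(-n^{\Omega(1)})$.
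\item $p(S_m)=(1+o(1))/\sqrt{\pi\, m!}$.
\item If $n$ is odd, then $p(G)\to0$ if and only if $|\Hom(G,\Z/3\Z)|=o(\sqrt n)$ and $|\Hom(G,\Z/5\Z)|=o(n)$.
\end{enumerate}
\end{corollary}

The constant $c$ that our proof of Theorem \ref{single} gives is very small, and we do not expect the bound to be sharp.

Our starting point is Ferber's proof \cite{Ferber} that random symmetric sign matrices are nonsingular. He bounds the expected size of the kernel modulo a prime by Fourier analysis and applies Markov's inequality (related moment computations appear in \cite{Huang,Meszaros,Wood}). The Fourier computation makes no use of rows, so it can be attempted inside an arbitrary representation. However, a prime below $\sqrt n$, as in \cite{Ferber}, is too small for a union bound over all representations. We therefore work modulo a high power of a small prime. Many Fourier coefficients can then be close to $1$, and the main new step is to count them (Propositions \ref{prop:growth} and \ref{prop:major}). The other coefficients are handled by comparison with a lazier random walk, an idea of Kahn, Koml\'os and Szemer\'edi \cite{KKS} that goes back to Hal\'asz.

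\section{Auxiliary lemmas}

Throughout this section $n$ is sufficiently large, $\lambda\in\Z$, and $\rho$ is an irreducible representation with character $\chi$, dimension $d$ and $\nu=[\Q(\chi):\Q]$. Since $\rho$ has $\nu$ Galois conjugates, we have $d^2\nu\leq n$. We identify $S$ with $\sum_{g\in S}g\in\Z G$, and write $u\mapsto u^*$ for the linear extension of $g\mapsto g^{-1}$.

Fix a prime $q\nmid n$ with $n^{1/1000}\leq q\leq 2n^{1/1000}$, and an embedding of $\overline\Q$ in $\overline{\Q}_q$. Let $\Z_q$ denote the $q$-adic integers. As $q\nmid n$, the ring $\Z_qG$ is a product of matrix rings over unramified extensions of $\Z_q$ (see \cite[\S41]{Reiner}). Hence $\rho$ is realized by a surjection $\Z_qG\to M_d(\cO)$, where $\cO$ is unramified of some degree $f\leq\nu$ over $\Z_q$. For an integer $1\leq k\leq\sqrt q$ we set
$$D=df,\qquad \F=\cO/q\cO,\qquad V_1=\F^d,\qquad V=(\cO/q^k\cO)^d.$$
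Then $V_1$ is a simple $\F_qG$-module of dimension $D$ with endomorphism field $\F$. Also, $|V|=q^{kD}$ and $dD\leq n$.

Let $V^*=\Hom(V,\R/\Z)$ and $W=V\oplus V^*$. The pairing
$$B\big((a,\ell),(a',\ell')\big)=\ell(a')+\ell'(a)$$
on $W$ is symmetric, non-degenerate and $G$-invariant. To $w=(a,\ell)\in W$ we attach the function
$$\Phi_w(g)=B(w,gw)=\ell(ga)+\ell(g^{-1}a).$$
It plays the role of the array $\ell_ia_j+\ell_ja_i$ in \cite{Ferber}.

Finally, let $\ee(x)=e^{2\pi ix}$. For $\varphi:G\to\R/\Z$, let $\tilde\varphi$ be its lift to $(-1/2,1/2]$, and put
$$\|\varphi\|^2=\frac1n\sum_{g\in G}\tilde\varphi(g)^2,\qquad \varphi^*(g)=\varphi(g^{-1}).$$
We extend $\varphi$ additively to $\Z G$, and we identify the additive group of $\F_q$ with $q^{-1}\Z/\Z$.

We begin by expressing the first moment in this notation.

\begin{observation}\label{obs}
We have
$$\E\,|\ker_V(S-\lambda)|\leq\frac{2}{|V|}\sum_{w\in W}e^{-n\|\Phi_w\|^2}.$$
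\end{observation}

\begin{proof}
By Fourier inversion, the left-hand side equals $|V|^{-1}\sum_{a,\ell}\E\,\ee(\ell((S-\lambda)a))$. The term indexed by $w=(a,\ell)$ has absolute value $\prod_\omega|\cos(\pi\sum_{g\in\omega}\ell(ga))|$, where $\omega$ runs over the sets $\{g,g^{-1}\}$ with $g\neq1$. We have $|\cos\pi x|\leq e^{-4x^2}$ for $|x|\leq1/2$. So, whether $|\omega|$ is $1$ or $2$, the factor indexed by $\omega$ is at most $\exp(-\sum_{g\in\omega}\tilde\Phi_w(g)^2)$. The missing element $g=1$ costs a factor of at most $e^{1/4}<2$.
\end{proof}

Our key lemma says that, in the following two situations, the terms with $\Phi_w\neq0$ contribute only a bounded amount.

\begin{lemma}\label{lemma:key}
Suppose that either
\begin{enumerate}[(a)]
\item $f\leq n^{1/10}$ and $k\leq\sqrt d/4$, or
\item $d>n^{1/40}$ and $k=1$.
\end{enumerate}
Then
$$\sum_{w:\,\Phi_w\neq0}e^{-n\|\Phi_w\|^2}\leq 2|V|,$$
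and $\lambda$ is an eigenvalue of $\rho(S)$ with probability at most $2(k+3)q^{-kf/2}$.
\end{lemma}

We prepare for its proof with several propositions. The first describes the fibres of $w\mapsto\Phi_w$. Put $\eta=f$ if $\rho$ is symplectic, and $\eta=f/2$ otherwise.

\begin{proposition}\label{prop:fibres}
At most $(k+1)q^{k\eta}|V|$ vectors $w\in W$ satisfy $\Phi_w=0$. If $k=1$, then every non-zero function equals $\Phi_w$ for at most $q^{4f}$ vectors $w$.
\end{proposition}

\begin{proof}
Since $q$ is odd and does not divide $n$, the dimension of the space of invariant skew-symmetric $\F_q$-bilinear forms on $V_1$ can be computed on $\cO^d\otimes_{\Z_q}\overline\Q_q$, which is a sum of $f$ distinct Galois conjugates of $\rho$. Each symplectic summand contributes one form, and so does each pair of distinct dual summands. So this dimension is at most $\eta$.

Let $0\neq a\in V_1$, and let $\ell\in V_1^*$ satisfy $\ell((g+g^{-1})a)=0$ for all $g$. Then $(u\ell)(a)=-\ell(ua)$ for all $u\in\F_qG$. If $ua=0$, this gives $(gu\ell)(a)=0$ for all $g$, and so $u\ell=0$. Therefore $\langle ua,y\rangle:=(u\ell)(y)$ is a well-defined invariant form on $V_1$. It is skew-symmetric because $\langle ga,ha\rangle=\ell(g^{-1}ha)$, and it satisfies $\ell=\langle a,\cdot\rangle$. It follows that the vectors $(g+g^{-1})a$ span an $\F_q$-subspace of dimension at least $D-\eta$.

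Now let $a\in V$ have order $q^j$. Writing $a=q^{k-j}a_0$ and applying the above to $a_0$ modulo $q$, we see that the vectors $(g+g^{-1})a$ generate a group of order at least $q^{j(D-\eta)}$. Hence at most $|V|q^{-j(D-\eta)}$ choices of $\ell$ give $\Phi_{(a,\ell)}=0$. There are at most $q^{jD}$ such $a$, and summing over $0\leq j\leq k$ proves the first claim.

For the second claim, let $k=1$ and $\Phi_w\neq0$. The submodule generated by $w$ is either $W$ or simple, and in both cases $B$ is non-degenerate on it. Thus $uw=0$ if and only if $\Phi_w(gu)=0$ for all $g$. In particular, if $\Phi_{w'}=\Phi_w$, then $w$ and $w'$ have the same annihilator. As $W$ is semisimple, $w'$ is then the image of $w$ under a $G$-endomorphism of $W$, and there are at most $|\F|^4$ of these.
\end{proof}

Next we record two averaging facts. The first is a form of the uncertainty principle on finite groups (compare \cite{Meshulam}), and the second uses the familiar argument behind the Harder--Narasimhan filtration. Call $I\subseteq G$ an \emph{information set} of a subspace $\cC\subseteq\F_q^G$ if restriction $\cC\to\F_q^I$ is bijective. If $\cC$ is invariant under left translations, then every $xI$ is again an information set.

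\begin{proposition}\label{prop:average}
\begin{enumerate}[(i)]
\item Let $\cC\subseteq\F_q^G$ be a left-invariant subspace and let $Z\subseteq G$. The members of $\cC$ supported on $Z$ form a space of dimension at most $\frac{|Z|}{n}\dim\cC$.
\item If $A,A'$ are $\F$-subspaces of $V_1$ and $y\in G$ is uniform, then
$$\E\dim_\F(yA\cap A')\leq \frac{\dim_\F A\cdot\dim_\F A'}{d}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $I$ be an information set. The dimension in question is at most $|xI\cap Z|$ for every $x$, and we average over $x$.

For (ii), fix $A$ and let $u(A')$ be the left-hand side minus the right-hand side. The function $u$ is $G$-invariant, and $u(A'+A'')+u(A'\cap A'')\geq u(A')+u(A'')$. So the intersection of all maximizers of $u$ is a maximizer and a submodule. It is therefore $0$ or $V_1$, and $u$ vanishes at both.
\end{proof}

For an $\F$-subspace $A\subseteq V_1$, let $\cC_A\subseteq\F_q^G$ be the span of the functions $g\mapsto\ell(ga)$ with $\ell\in V_1^*$ and $a\in A$. This space is left-invariant. Since $\F_qG$ surjects onto $M_d(\F)$, its dimension is $D\dim_\F A$. The map $\varphi\mapsto\varphi+\varphi^*$ destroys left-invariance, but a weaker uncertainty principle survives.

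\begin{proposition}\label{prop:support}
Let $r=\dim_\F A\leq k$ and $N=rD$, and let $Z\subseteq G$ have size at most $q^3N$. Then the space $\mathcal F$ of all $\varphi\in\cC_A$ for which $\varphi+\varphi^*$ is supported on $Z$ has dimension at most $5q^4f\sqrt d$.
\end{proposition}

\begin{proof}
Let $m=\lceil\sqrt d\rceil$. By Proposition \ref{prop:average}(ii) we can choose $y_1,\dots,y_m\in G$ one at a time so that $A'=\sum_iy_iA$ has $\F$-dimension at least $mr-m^2r^2/(2d)$. Define two linear maps from $\mathcal F^m$ to $\F_q^G$ by
$$\alpha(\varphi_1,\dots,\varphi_m)(g)=\sum_i\varphi_i(gy_i),\qquad \alpha'(\varphi_1,\dots,\varphi_m)(g)=\sum_i\varphi_i^*(gy_i).$$

The space $\{\varphi^*:\varphi\in\cC_A\}$ is invariant under right translations, so $\alpha'$ has rank at most $N$. The formula for $\alpha$ maps $\cC_A^m$ onto $\cC_{A'}$, so $\dim\ker\alpha\leq m^2Nr/(2d)$. On $\ker\alpha'$ we have $\alpha=\alpha+\alpha'$, and therefore the functions in $\alpha(\ker\alpha')\subseteq\cC_{A'}$ are supported on $\bigcup_iZy_i^{-1}$. By Proposition \ref{prop:average}(i), they form a space of dimension at most $m^2N|Z|/n\leq m^2Nq^3r/d$. Altogether,
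$$m\dim\mathcal F\leq N+\frac{2m^2Nq^3r}{d}.$$
Hence $\dim\mathcal F\leq(r+4q^3r^2)f\sqrt d$, and it remains to recall that $r^2\leq q$.
\end{proof}

For $s>0$, let $R_s=\sum_i\pm g_i\in\Z G$, where the number of terms is Poisson with mean $s$, and the signs and the elements $g_i\in G$ are independent and uniform. For $\varphi:G\to\R/\Z$ we have $\E\,\ee(\varphi(R_s))=\exp(-\frac sn\sum_g(1-\cos2\pi\varphi(g)))$, and so
\begin{equation}\label{eq:walk}
e^{-20s\|\varphi\|^2}\leq\E\,\ee(\varphi(R_s))\leq e^{-8s\|\varphi\|^2}.
\end{equation}
The next proposition gives two crude bounds. It is here that we use that the modulus is a power of a small prime.

\begin{proposition}\label{prop:moments}
\begin{enumerate}[(i)]
\item For $s=2kDq^3$ we have $\E\,|\ker_WR_s|\leq2(2k+1)q^{4k^2f}$.
\item $\sum_{w\in W}e^{-n\|\Phi_w\|^2/2}\leq|V|\exp(q^5f\sqrt d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
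The filtration of $V$ by the submodules $q^iV$ shows that $|\ker_Vu|\leq|\ker_{V_1}u|^k$ for all $u\in\Z G$, and similarly for the duals. We will also use that the number of $t$-tuples in $V_1$ whose $\F$-span has dimension $r$ is at most $q^{rD+t^2f}$.

(i) Fix a $2k$-tuple in $V_1$ with span $A\neq 0$, and let $N=\dim\cC_A\leq2kD$. By Fourier inversion and \eqref{eq:walk}, the probability that $R_s$ annihilates the tuple is at most $q^{-N}\sum_{\varphi\in\cC_A}e^{-8s\|\varphi\|^2}$. If $I$ is an information set, then $\|\varphi\|^2$ is the average over $x\in G$ of $\frac1N\sum_{g\in xI}\tilde\varphi(g)^2$. So Jensen's inequality gives
$$\sum_{\varphi\in\cC_A}e^{-8s\|\varphi\|^2}\leq\left(1+qe^{-8s/(Nq^2)}\right)^N\leq(1+qe^{-8q})^N\leq2.$$
Summing over all tuples, $\E\,|\ker_{V_1}R_s|^{2k}\leq2(2k+1)q^{4k^2f}$. The same holds for $V_1^*$, and (i) follows from the Cauchy--Schwarz inequality.

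(ii) Let $R=R_{n/40}$. By \eqref{eq:walk} and Fourier inversion,
\begin{equation}\label{eq:compare}
\frac1{|V|}\sum_we^{-n\|\Phi_w\|^2/2}\leq\E\,|\ker_V(R+R^*)|\leq\E\,|\ker_{V_1}(R+R^*)|^k.
\end{equation}
Fix a $k$-tuple with span $A$, and let $N=\dim\cC_A$ and $J=5q^4f\sqrt d$. The probability that $R+R^*$ annihilates the tuple is at most $q^{-N}\sum_{\varphi\in\cC_A}e^{-n\|\varphi+\varphi^*\|^2/5}$.

Using Proposition \ref{prop:support}, greedily choose disjoint sets $I_1,\dots,I_{q^3}\subseteq G$ with $N-J\leq|I_i|\leq N$, so that for each $i$ the functionals $\varphi\mapsto(\varphi+\varphi^*)(g)$, $g\in I_i$, are linearly independent on $\cC_A$. Keeping only the coordinates in these sets and applying H\"older's inequality with $q^3$ equal exponents, we get
$$\sum_{\varphi\in\cC_A}e^{-n\|\varphi+\varphi^*\|^2/5}\leq q^J(1+qe^{-q/5})^N\leq2q^J.$$
Thus the right-hand side of \eqref{eq:compare} is at most $2(k+1)q^{k^2f+J}\leq\exp(q^5f\sqrt d)$.
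\end{proof}

We now turn to the large Fourier coefficients. Call $w\in W$ \emph{major} if
$$0<\|\Phi_w\|^2\leq\frac1{Dq^{15}}.$$
For fixed $w$, and for $y\in W$, write $\varphi_y(g)=B(y,gw)$. These functions form a left-invariant group $\cC(w)$, which is a quotient of $W$ and contains $\Phi_w$. Let $\theta_w(r)$ be the proportion of $\varphi\in\cC(w)$ with $\|\varphi\|\leq r$. Equivalently, it is the proportion of $y\in W$ with $\|\varphi_y\|\leq r$.

We first show that when $w$ is major, balls in $\cC(w)$ grow quickly. The translates of $\Phi_w$ supply many short independent directions, so we can dilate a ball and add a box, as in the discrete Brunn--Minkowski inequality of Green and Tao \cite{GT}.

\begin{proposition}\label{prop:growth}
If $w$ is major, then $\theta_w(5q^{-2})\geq\frac12(\sqrt q/7)^D\,\theta_w(q^{-3})$.
\end{proposition}

\begin{proof}
Let $q^t>1$ be the order of $\Phi=\Phi_w$ in $\cC(w)$, and consider the integer-valued function $F=q^t\tilde\Phi$. Let $\Delta$ be the rank modulo $q$ of the matrix $(F(hg))_{h,g\in G}$. This is the dimension of the non-zero $\F_qG$-module spanned by the left translates of $q^{t-1}\Phi$. That module is a subquotient of $W$, so $D\leq\Delta\leq2D$.

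Let $h_1,\dots,h_\Delta$ index a basis of the rows modulo $q$, and let $g_1,\dots,g_\Delta$ index a basis of the columns. For every $x\in G$ the elements $xg_j$ also index a basis of the columns, so $(F(h_ixg_j))_{i,j}$ is invertible modulo $q$. By averaging over $x$ and renaming, we may assume that
\begin{equation}\label{eq:minor}
\det(F(h_ig_j))_{i,j}\neq0\qquad\textrm{and}\qquad\sum_{i,j}\tilde\Phi(h_ig_j)^2\leq\Delta^2\|\Phi\|^2.
\end{equation}

There is a prime $b\in(q,2q]$ modulo which this $\Delta\times\Delta$ matrix has rank at least $\Delta/2$. Otherwise its determinant would be divisible by $b^{\lceil\Delta/2\rceil}$ for every such prime, and so would be at least $e^{q\Delta/4}$ in absolute value. But it is at most $(\Delta q^k)^\Delta$, which is smaller because $k\leq\sqrt q$ and $\Delta\leq2q^{1000}$. After reordering, the first $m=\lceil\Delta/2\rceil$ rows are independent modulo $b$.

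Let $T=\{\varphi\in\cC(w):\|\varphi\|\leq q^{-3}\}$. Choose $\varphi\in T$ and integers $z_1,\dots,z_m\in(-b/2,b/2)$ independently and uniformly, and define
$$\psi(g)=b\tilde\varphi(g)+\sum_{i=1}^mz_i\tilde\Phi(h_ig).$$
Modulo $1$, this function belongs to $\cC(w)$. Since $T$ is left-invariant, $\E\,\tilde\varphi(g)^2\leq q^{-6}$ for every $g$. The $z_i$ have mean zero, so by \eqref{eq:minor} both $\frac1n\sum_g\psi(g)^2$ and $\frac1\Delta\sum_j\psi(g_j)^2$ have expectation at most
$$b^2(q^{-6}+\Delta\|\Phi\|^2)\leq5q^{-4}.$$
Hence at least half of the $b^m|T|$ choices satisfy $\|\psi\bmod1\|\leq5q^{-2}$ and $\sum_j\psi(g_j)^2\leq\Delta$.

We claim that at most $7^\Delta$ of these choices give the same $\psi\bmod1$. By comparing volumes, a ball of radius $\sqrt\Delta$ contains at most $7^\Delta$ points of a translate of $\Z^\Delta$. So it is enough to show that $\psi\bmod 1$ and the real numbers $\psi(g_j)$ determine the choice. The integers $q^k\psi(g_j)$ are congruent to $q^{k-t}\sum_iz_iF(h_ig_j)$ modulo $b$, so they determine the $z_i$. Then $\psi\bmod1$ determines $b\varphi$, and hence $\varphi$, since $\cC(w)$ is a $q$-group.

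We have found at least $\frac12b^m7^{-\Delta}|T|\geq\frac12(\sqrt q/7)^D|T|$ members of $\cC(w)$ of norm at most $5q^{-2}$.
\end{proof}

The orbit of a major vector is almost isotropic for $B$. Together with the growth just proved, this makes major vectors so likely to be annihilated by a short random walk that there cannot be many of them.

\begin{proposition}\label{prop:major}
If $k\leq\sqrt d/4$, then there are at most $|V|$ major vectors.
\end{proposition}

\begin{proof}
Let $w$ be major, let $s=Dq^7$, and let $\mu$ be the law of $R_sw$. Put
$$\hat\mu(y)=\E\,\ee(B(y,R_sw))=\E\,\ee(\varphi_y(R_s)).$$
If $y$ has law $\mu$, then $\varphi_y$ is a sum of left translates of $\Phi_w$ with independent signs, so $\E\|\varphi_y\|^2\leq s\|\Phi_w\|^2$. By \eqref{eq:walk} and Jensen's inequality,
$$\sum_y\mu(y)\hat\mu(y)\geq e^{-20s^2\|\Phi_w\|^2}\geq e^{-D}.$$
On the other hand, $|W|=|V|^2$, so Cauchy--Schwarz, Parseval's identity and \eqref{eq:walk} give
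$$\sum_y\mu(y)\hat\mu(y)\leq\frac1{|V|}\sum_y\hat\mu(y)^2\leq|V|\left(\theta_w(q^{-3})+e^{-16Dq}\right).$$
As $|V|\leq e^{Dq}$, we conclude that $\theta_w(q^{-3})\geq e^{-D}/(2|V|)$.

Now let $s'=2kDq^3$, and note that $20s'(5q^{-2})^2\leq D$. Fourier inversion, \eqref{eq:walk} and Proposition \ref{prop:growth} yield
$$\Pr[R_{s'}w=0]\geq e^{-D}\theta_w(5q^{-2})\geq\frac1{4|V|}\left(\frac{\sqrt q}{7e^2}\right)^D\geq\frac{q^{D/3}}{|V|}.$$
By Proposition \ref{prop:moments}(i), the sum of these probabilities over all $w$ is at most $2(2k+1)q^{D/4}\leq q^{D/3}$. The proposition follows.
\end{proof}

With these propositions in hand, the key lemma is short.

\begin{proof}[Proof of Lemma \ref{lemma:key}]
By Proposition \ref{prop:moments}(ii), the vectors $w$ with $n\|\Phi_w\|^2>2q^5f\sqrt d$ contribute at most $|V|$ to the sum. So it suffices to show that at most $|V|$ vectors satisfy
\begin{equation}\label{eq:low}
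0<n\|\Phi_w\|^2\leq2q^5f\sqrt d.
\end{equation}

{\bf Case (a).} We have $f^2d^{3/2}=f^{5/4}(d^2f)^{3/4}\leq n^{7/8}$, so $2q^{20}f^2d^{3/2}\leq n$. Hence every $w$ satisfying \eqref{eq:low} is major, and Proposition \ref{prop:major} applies.

{\bf Case (b).} Here $\Phi_w$ takes values in $q^{-1}\Z/\Z$, so \eqref{eq:low} forces its support to have size at most $t=2q^7f\sqrt d$. There are at most $(nq)^t\leq q^{1001t}$ such functions. By Proposition \ref{prop:fibres} they arise from at most $q^{1001t+4f}$ vectors. This is at most $q^{df}=|V|$, because $\sqrt d>n^{1/80}$.

This proves the first assertion. Combining it with Observation \ref{obs} and Proposition \ref{prop:fibres},
$$\E\,|\ker_V(S-\lambda)|\leq2(k+3)q^{k\eta}.$$
If $\lambda$ is an eigenvalue of $\rho(S)$, then the kernel of $S-\lambda$ on $\cO^d$ is a non-zero direct summand, so $|\ker_V(S-\lambda)|\geq q^{kf}$. If moreover $\rho$ is symplectic, then $\rho(S)$ commutes with a quaternionic structure. Its eigenspaces then have even dimension, and $|\ker_V(S-\lambda)|\geq q^{2kf}$. In both cases Markov's inequality gives the second assertion.
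\end{proof}

When $d$ is small and $\nu$ is large we use the Galois conjugates of $\rho$ instead.

\begin{lemma}\label{lemma:galois}
Suppose that $d\leq n^{1/40}$, and let $j=\min\{\lceil\nu/2\rceil,\lfloor n^{1/20}\rfloor\}$. Then $\lambda$ is an eigenvalue of $\rho(S)$ with probability $O(n^{-j/25})$.
\end{lemma}

\begin{proof}
Take Galois conjugates $\rho_1,\dots,\rho_j$ of $\rho$, no two of which are isomorphic or dual. Realize them by unitary matrices, and let $\chi_1,\dots,\chi_j$ be their characters. Put $\delta=n^{2/5}$, and for $x=x^*\in\R G$ let
$$H(x)=\prod_{i=1}^j\tr\,(1+Y_i^2)^{-1},\qquad Y_i=\frac{\rho_i(x)-\lambda}{\delta}.$$
The matrices $Y_i$ are Hermitian. If $\lambda$ is an eigenvalue of $\rho(S)$, then it is an eigenvalue of every $\rho_i(S)$, and so $H(S)\geq1$. We bound $\E H(S)$ by a multiplicative form of Lindeberg's replacement argument.

For Hermitian $Y$, the resolvent $Q=(Y-\sqrt{-1})^{-1}$ has operator norm at most $1$, and $\tr(1+Y^2)^{-1}=\operatorname{Im}\tr Q=\|Q\|_{HS}^2$. The $r$th derivative of $\tr Q$ in a direction $X$ is $\pm r!\tr((QX)^rQ)$, which is at most $r!\|X\|_{op}^r\|Q\|_{HS}^2$ in absolute value. Hence, in the direction of the indicator $1_\omega$ of a set $\omega=\{g,g^{-1}\}$, we have $|\partial^rH|\leq\varepsilon^rH$ for $r=1,2,3$, where $\varepsilon=O(j/\delta)$. In particular,
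\begin{equation}\label{eq:lip}
H(x+t1_\omega)\leq e^{\varepsilon|t|}H(x)\qquad\textrm{for all }t\in\R.
\end{equation}
By Taylor's formula, replacing the coefficient of $1_\omega$ in $S$ by a Gaussian with mean $1/2$ and variance $1/4$ changes $\E H$ by a factor $1+O(\varepsilon^3)$. We do this for all $\omega\neq\{1\}$, and note that $n\varepsilon^3=o(1)$. By \eqref{eq:lip} we may also give the identity such a Gaussian coefficient. The resulting Gaussian vector $\Gamma$ satisfies $\E H(S)=O(\E H(\Gamma))$.

On $\{x\in\ell^2(G):x=x^*\}$ the covariance of $\Gamma$ is at least $1/4$ times the identity. The functions $\operatorname{Re}\chi_i$ lie in this space, are orthogonal, and have norm at most $\sqrt n$. So $\Gamma$ has the law of $\Gamma'+\sum_i\gamma_i\operatorname{Re}\chi_i/(2\sqrt n)$, where the $\gamma_i$ are standard Gaussians, independent of each other and of $\Gamma'$. By the orthogonality relations, $\gamma_i$ affects only $\rho_i(\Gamma)$, to which it adds the scalar $a_i\gamma_i$ for some $a_i\geq\sqrt n/(4d)$. Integrating over the $\gamma_i$, one eigenvalue at a time, we obtain
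$$\E H(\Gamma)\leq\prod_{i=1}^j\frac{d\pi\delta}{a_i\sqrt{2\pi}}\leq\left(\frac{6d^2\delta}{\sqrt n}\right)^j\leq n^{-j/25}.$$
This proves the lemma.
\end{proof}

It remains to treat bounded $d\nu$, where we need the precise order of magnitude. Let $\mathcal E_\rho$ be the event that $\rho(S)$ is singular. For $\rho$ of type $1$, $2$ or $3$, let $\wt(\rho)$ be $n^{-1/2}$, $n^{-1}\log n$ or $n^{-1}$, respectively.

\begin{lemma}\label{lemma:bounded}
Fix $K\geq4$, and let $\rho$ be non-trivial with $d\nu\leq K$.
\begin{enumerate}[(i)]
\item If $\rho$ is of none of the three types, then $\Pr[\mathcal E_\rho]=O_K(n^{-3/2}\log^2n)$.
\item If $\rho$ is of one of the three types, then $\Pr[\mathcal E_\rho]=\Theta(\wt(\rho))$. If $\rho'$ is also of one of the three types and is not Galois conjugate to $\rho$, then $\Pr[\mathcal E_\rho\cap\mathcal E_{\rho'}]=O(\wt(\rho)\wt(\rho'))$.
\end{enumerate}
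\end{lemma}

The proof relies on the following lattice point count. For symmetric integer matrices, a sharper result is due to Eskin and Katznelson \cite{EK}.

\begin{proposition}\label{prop:count}
Fix a division algebra $\cD$ of dimension $\beta$ over $\Q$ with an involution $*$, an integer $m\geq1$, and a lattice and a norm on the $\Q$-space of Hermitian $m\times m$ matrices over $\cD$. For $T\geq2$, the lattice contains $O(T^{\beta m(m-1)/2}\log^{m-1}T)$ singular matrices of norm at most $T$.
\end{proposition}

\begin{proof}
After scaling, we may assume that the entries lie in an order $\mathcal R=\mathcal R^*$ of $\cD$. Consider such a matrix $X$ of rank $1\leq r<m$, with column space $U\subseteq\cD^m$. Successively choose $v_i$ to be a shortest vector of $U\cap\mathcal R^m$ outside the right $\cD$-span of $v_1,\dots,v_{i-1}$. Normalize the Euclidean length so that $|v_1|\geq1$, and let $t_i$ be $|v_i|$ rounded down to a power of $2$.

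Multiplying the $v_i$ by a $\Z$-basis of $\mathcal R$ gives $\beta r$ independent vectors, whose lengths agree with the successive minima of $U\cap\mathcal R^m$ up to constant factors. By Minkowski's second theorem, they generate a sublattice of bounded index, and $|\sum_iv_ic_i|=\Theta(\sum_it_i|c_i|)$ for all $c_i\in\cD$.

Write $X=\sum_{i,j}v_ic_{ij}v_j^*$, where $(c_{ij})$ is an invertible Hermitian $r\times r$ matrix. Apply the last two facts first to the columns of $X$, and then to the vectors $\sum_jv_jc_{ji}$. This shows that the $c_{ij}$ have bounded denominators and that $|c_{ij}|=O(T/(t_it_j))$. An invertible matrix has a non-zero entry in the block formed by the rows $i,\dots,r$ and the columns $r+1-i,\dots,r$. So, after enlarging $T$ by a constant factor and writing $t_i=T^{x_i}$, we have
\begin{equation}\label{eq:anti}
0\leq x_1\leq\dots\leq x_r\qquad\textrm{and}\qquad x_i+x_{r+1-i}\leq1.
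\end{equation}

Fix one of the $O(\log^rT)$ choices of $(t_i)$. There are $O(\prod_it_i^{\beta m})$ tuples of vectors in $\mathcal R^m$ with lengths $O(t_i)$. Each $U$ is spanned by $\Omega(\prod_{i<j}(t_j/t_i)^\beta)$ of them, as we see by adding multiples of $v_i$ to $v_j$. So there are $O(\prod_it_i^{\beta(m+r+1-2i)})$ choices of $U$. Multiplying by the number of choices of $(c_{ij})$, we get $O(T^{\beta E})$ matrices, where
$$E=(m-r-1)\sum_ix_i+\sum_{i\leq j}E_{ij},\qquad E_{ij}=2x_i+\max\{0,1-x_i-x_j\}.$$

If $x_i\leq1/2$, then $E_{ij}\leq1$. If $x_i>1/2$, then $E_{ij}=2x_i$, and \eqref{eq:anti} gives $x_{r+1-j}\leq1-x_i<1/2$. In that case $r+1-j<i$ and $E_{r+1-j,\,i}\leq2-2x_i$. The pairing $(i,j)\mapsto(r+1-j,i)$ is injective, so the $E_{ij}$ have average at most $1$. Since $\sum_ix_i\leq r/2$, we obtain $E\leq mr/2\leq m(m-1)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:bounded}]
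Let $\mathcal A$ be the simple factor of $\Q G$ belonging to $\rho$. It is stable under $*$. Let $\mathcal A^+$ be the space of its fixed elements, and let $L=\dim_\Q\mathcal A^+$. The event $\mathcal E_\rho$ says that the image $X\in\mathcal A^+$ of $S$ is not invertible. The group $Q=G/\ker\rho$ acts faithfully on $\mathcal A$, which has dimension $d^2\nu\leq K^2$. So $|Q|=O_K(1)$, by Minkowski's bound for finite groups of rational matrices. Thus there are finitely many pairs $(Q,\rho)$ to consider, and all constants may depend on the pair.

\medskip
{\bf Step 1: the law of $X$.} For $y\in Q$, let $z(y)$ be the number of elements of $S$ lying above $y$. Apart from the relations $z(y)=z(y^{-1})$, these variables are independent. Each is a sum $\mathrm{Bin}(a,1/2)+2\,\mathrm{Bin}(b,1/2)$ of independent terms with $a+2b=n/|Q|+O(1)$. Let $z_0$ be an even integer nearest to $n/(2|Q|)$. Stirling's formula gives
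$$\Pr[z(y)-z_0=t]=O\big(n^{-1/2}e^{-\Omega(t^2/n)}\big)$$
for all $t$, and a lower bound $\Omega(n^{-1/2})$ for even $t=O(\sqrt n)$.

Since $\rho$ is non-trivial, constant functions on $Q$ map to $0$ in $\mathcal A$. Hence $X$ is the image of $z-z_0$ under a fixed linear map onto $\mathcal A^+$. Summing over the fibres of this map, we find that $X$ lies in a fixed lattice and
\begin{equation}\label{eq:local}
\Pr[X=x]=O\big(n^{-L/2}e^{-\Omega(|x|^2/n)}\big).
\end{equation}
Also, $\Pr[X=x]=\Omega(n^{-L/2})$ for all $x$ with $|x|\leq\sqrt n$ in a fixed sublattice of finite index. If $\rho'$ belongs to another simple factor $\mathcal A'$, the same argument applied to $G/(\ker\rho\cap\ker\rho')$ gives the analogue of \eqref{eq:local} in $\mathcal A^+\times\mathcal A'^+$.

\medskip
{\bf Step 2: the space $\mathcal A^+$.} Orthogonal projection onto a minimal left ideal of $\mathcal A$ is right multiplication by a primitive idempotent $\epsilon=\epsilon^*$. Then $\cD=\epsilon\mathcal A\epsilon$ is a division algebra with involution, and $*$ is the adjoint involution of the Hermitian form $x^*y$ on $\mathcal A\epsilon\cong\cD^m$. This identifies $\mathcal A^+$ with the Hermitian $m\times m$ matrices over $\cD$, preserving invertibility.

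Let $\sigma$ be the Schur index of $\rho$, and let $\iota\in\{-1,0,1\}$ be its Frobenius--Schur indicator. Then $d=m\sigma$, $\beta=\dim_\Q\cD=\nu\sigma^2$ and $L=\nu d(d+\iota)/2$. So the diagonal Hermitian matrices form a space of dimension
$$\kappa:=L-\frac{\beta m(m-1)}2=\frac{\nu d(\sigma+\iota)}2,$$
and in particular $m\leq\kappa$. Proposition \ref{prop:count} and \eqref{eq:local}, summed over dyadic ranges of $|x|$, give
$$\Pr[\mathcal E_\rho]=O(n^{-\kappa/2}\log^{\kappa-1}n).$$

Recall that $\sigma$ divides $d$, that $\sigma$ is even if $\iota=-1$, that $\nu$ is even if $\iota=0$, and that real linear characters are rational. It follows that $\kappa=1$ exactly when $(\iota,d,\nu,\sigma)$ is one of
$$(1,1,1,1),\quad(0,1,2,1),\quad(-1,2,1,2),$$
which is type 1. Similarly, $\kappa=2$ exactly when it is $(1,2,1,1)$, which is type 2, or one of
$$(0,1,4,1),\quad(0,2,2,1),\quad(-1,2,2,2),\quad(-1,4,1,2),$$
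which is type 3. In all other cases $\kappa\geq3$, and (i) follows.

\medskip
{\bf Step 3: the three types.} If $m=1$, then $0$ is the only singular element of $\mathcal A^+$, and $L=\kappa$. Otherwise $m=\kappa=2$ and $L=\beta+2$, and $\cD$ is $\Q$ (type 2), an imaginary quadratic field, or a definite quaternion algebra over $\Q$. The singular elements are then the zeros of the isotropic rational quadratic form $x_1x_2-yy^*$, where $x_1,x_2\in\Q$ and $y\in\cD$. It is classical that such a form has $\Theta(T\log T)$ zeros of norm at most $T$ in any lattice if $\beta=1$, and $\Theta(T^\beta)$ such zeros if $\beta\in\{2,4\}$. See \cite[Theorems 5--8]{HB}, noting that for $\beta=2$ the determinant of the form is negative and so is not a square. Inserting these counts into the upper and lower bounds of Step 1 gives both assertions of (ii).
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{single}]
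Since $d\nu\leq n$, we may assume that $n$ is large by increasing $C$. We split into three cases.

{\bf Case 1.} $d\leq n^{1/40}$, and either $\nu\geq d$ or $d<16$. Then $\nu\geq\sqrt{d\nu}/4$, and Lemma \ref{lemma:galois} applies with $j=\Omega((d\nu)^{1/20})$.

{\bf Case 2.} $d>n^{1/40}$ and $f>n^{1/10}$. Lemma \ref{lemma:key}(b) gives the bound $8q^{-f/2}$, where $f\geq(d\nu)^{1/10}$ and $q\geq n^{1/1000}$.

{\bf Case 3.} Neither of the above holds. Then either $d>n^{1/40}$ and $f\leq n^{1/10}$, or $16\leq d\leq n^{1/40}$ and $f\leq\nu<d$. In both situations $d\geq16$, $f\leq n^{1/10}$ and $d\geq(d\nu)^{1/40}$. We apply Lemma \ref{lemma:key}(a) with
$$k=\left\lfloor\min\{\sqrt d/4,\sqrt q\}\right\rfloor=\Omega(d^{1/2000}),$$
and obtain the bound $2(k+3)q^{-k/2}\leq n^{-k/4000}$.

In each case the bound has the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As $p(G)\geq\Pr[S=\emptyset]\geq2^{-n}$, we may assume that $n$ is large. By Theorem \ref{single}, there is an absolute constant $K\geq4$ such that $\Pr[\mathcal E_\rho]=O(n^{-2})$ whenever $d\nu>K$. For the trivial representation, $\mathcal E_\rho$ is the event $S=\emptyset$, which has probability at most $2^{-(n-1)/2}$. There are at most $n$ irreducible representations, so Lemma \ref{lemma:bounded} and a union bound give
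$$p(G)\leq2^{-(n-1)/2}+O(\Lambda(G))+n\cdot O(n^{-3/2}\log^2n).$$

For the lower bound, we may assume that $\Lambda(G)>0$. Choose one representative from each Galois orbit of representations of the three types, and let $Y$ count the representatives for which $\mathcal E_\rho$ occurs. These orbits have size at most $4$, so Lemma \ref{lemma:bounded}(ii) gives $\E Y=\Theta(\Lambda(G))$ and $\E Y^2=O(\Lambda(G)+\Lambda(G)^2)$. Therefore
$$p(G)\geq\Pr[Y>0]\geq\frac{(\E Y)^2}{\E Y^2}=\Omega(\min\{\Lambda(G),1\}),$$
as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) A perfect group has no non-trivial linear characters. The only non-trivial finite perfect subgroup of $\mathrm{GL}_2(\mathbb C)$ is the binary icosahedral group, whose natural representation is symplectic with character field $\Q(\sqrt5)$. So $N_1=N_2=0$, and the set $\mathcal X$ of representations of type 3 consists of symplectic representations of dimension $2$ or $4$. As in the proof of Lemma \ref{lemma:bounded}, their images have bounded order. By Theorem \ref{main} it is enough to show that $|\mathcal X|=O(\sqrt n)$.

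Let $N$ be a normal subgroup of $G$ and let $\rho\in\mathcal X$. We claim that $\rho|_N$ is scalar or irreducible. It is isotypic, because $G$ permutes its isotypic components transitively and has no non-trivial homomorphism to $S_4$. If it were twice an irreducible representation of dimension $2$, then $\rho(G)$ would lie in $\mathrm{GL}_2\otimes\mathrm{GL}_2$. Being perfect, $\rho(G)$ would then lie in $\mathrm{SL}_2\otimes\mathrm{SL}_2$ and preserve a non-degenerate symmetric form. This is impossible for an irreducible symplectic representation, and the claim follows.

If $N$ has bounded index, then only $O(1)$ members of $\mathcal X$ are scalar on $N$. Indeed, they factor through $G/[G,N]$, which is a perfect central extension of $G/N$ and so has bounded order by Schur's theorem.

Taking $N=\ker\rho'$, we see that $\rho$ is irreducible on $\ker\rho'$ for all but $O(|\mathcal X|)$ pairs $(\rho,\rho')\in\mathcal X^2$. For these pairs $\rho\otimes\rho'$ is irreducible, by Gallagher's theorem \cite[Corollary 6.17]{Isaacs}. Each irreducible representation arises from only $O(1)$ pairs, since both factors are scalar on $\ker(\rho\otimes\rho')$. Hence $|\mathcal X|^2=O(|\mathcal X|+n)$, which proves (i).

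(ii) If every non-trivial irreducible representation has dimension at least $d_0$, then Theorem \ref{single} gives
$$p(G)\leq2^{-(n-1)/2}+Cn^{1-cd_0^c}.$$
For non-abelian simple groups $d_0\to\infty$, by Jordan's theorem on finite linear groups. For $\mathrm{PSL}_2$ we have Frobenius's bound $d_0=\Omega(n^{1/3})$.

(iii) For $m\geq5$, the non-linear irreducible representations of $S_m$ have dimension at least $m-1$. So, by Theorem \ref{single},
$$p(S_m)=\Pr\Big[\sum_{g\in S}\operatorname{sgn}(g)=0\Big]+n^{-\omega(1)}.$$
The sum has mean $-1/2$. Let $t$ be the number of involutions, so that $1\leq t=o(n)$. Their contribution is even with probability $1/2$, and is within $o(\sqrt n)$ of its mean with probability $1-o(1)$. Up to an even constant, the remaining contribution is an independent copy of $2\,\mathrm{Bin}(b,1/2)$, where $b=(n-1-t)/2$. By Stirling's formula, the sum vanishes with probability
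$$(1+o(1))\cdot\frac12\sqrt{\frac2{\pi b}}=\frac{1+o(1)}{\sqrt{\pi n}}.$$

(iv) If $n$ is odd, then all irreducible representations have odd dimension and all linear characters have odd order. Thus $N_1=|\Hom(G,\Z/3\Z)|-1$, $N_2=0$ and $N_3=|\Hom(G,\Z/5\Z)|-1$, and Theorem \ref{main} applies.
\end{proof}

\end{document}
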